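\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{Serially Correlated Choices and the Distribution of Responsiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}

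\begin{document}
\maketitle

\begin{abstract}
\noindent When treatment choice is stochastic, an instrumental-variables (IV) estimand weights individuals by their responsiveness to the instrument. A panel can reveal these weights if choice shocks are independent over time. This paper asks how much is lost when the shocks may have arbitrary serial dependence. The instrument is binary, strictly exogenous and can follow every path. There is no feedback from past states or choices. Choices follow a threshold rule with one shock per period, so each individual responds in a single direction, which may differ across individuals. Responsiveness is measured by the signed fraction of the $T$ periods in which the instrument is decisive. The largest Wasserstein distance between observationally equivalent distributions of responsiveness is then asymptotic to $(\log T)/T$. The widest identified interval for the share of defiers has length asymptotic to $(\beta/\pi)(\log T)/T$, where $\beta=0.2801\ldots$ is Bernstein's constant. The corresponding length is $\beta/T$ under serial independence and $(2\pi T)^{-1/2}$ when feedback is allowed. If the instrument is a fair coin and $n\geq T^3$ individuals are sampled, the minimax estimation error for both objects has exact order $(T\log n)^{-1/2}+(\log T)/T$.
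\end{abstract}

\newpage

\section{Introduction}

The conventional analysis of a binary instrument sorts individuals into compliers, defiers, always-takers and never-takers \citep{imbensangrist1994,air1996}. \citet{depaulatamer2026} instead give each individual a stable probability $p_i(z)$ of taking the treatment under state $z\in\{0,1\}$. The Wald estimand then weights treatment effects by the responsiveness
\[
        r_i=p_i(1)-p_i(0),
\]
as in \citet{small2017}. Responsiveness can take both signs, and de Paula and Tamer show that it typically does when the instrument improves information. They also show that repeated choices make the weights observable. A panel of length $T$ identifies $T$ moments of $r_i$. An infinitely long panel identifies its distribution, the upward and downward movements $A^+$ and $A^-$ that net out in the first stage, and the average effects $\theta^+$ and $\theta^-$ attached to each.

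Those results treat every period as a fresh draw. This is hard to defend in many applications. An illness, a spell of unemployment or a misunderstanding about eligibility can affect take-up for months, in a pattern the researcher does not know. De Paula and Tamer note that such persistence is confounded with heterogeneity, as in \citet{heckman1981}, and they leave correlated shocks for future work.

This paper asks a quantitative question: how many periods of data is serial independence worth? We keep their threshold model of choice, together with a strictly exogenous instrument that can follow every path and the absence of feedback. We place no restriction on the shocks. They may be nonstationary, may never mix, and may be related to the potential outcomes. The object of interest is the realized responsiveness
\[
        R_i=\frac1T\sum_{t=1}^T\{D_{it}(1)-D_{it}(0)\},
\]
which is proportional to the individual's weight in the pooled Wald estimand. It is latent, because only one potential choice is seen in each period. The mean of its negative part is $A^-$, the share of defiers in an average period.

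Comparing an individual's choices across the two states measures $R_i$ with an error of order $T^{-1/2}$. Under independence, moments reduce the uncertainty about its distribution to order $T^{-1}$. One might expect this gain to disappear together with the assumption that delivered it. Almost all of it survives. The widest identified interval for $A^-$ has asymptotic length
\begin{equation}
        \underbrace{\frac{\beta}{T}}_{\text{independent shocks}},
        \qquad
        \underbrace{\frac{\beta}{T}\cdot\frac{\log T}{\pi}}_{\text{arbitrary serial dependence}},
        \qquad
        \underbrace{\frac{1}{\sqrt{2\pi T}}}_{\text{feedback allowed}},
        \label{eq:intro}
\end{equation}
where $\beta=0.2801\ldots$ is Bernstein's constant. In this worst-case sense, $T$ arbitrarily dependent periods are worth $\pi T/\log T$ independent ones.

The logarithm has a geometric source. The panel identifies a generating polynomial to which upward responders contribute powers of $1+x$ and downward responders contribute powers of $1-x$. Any ambiguity is therefore described by a polynomial that is bounded on two unit discs. These discs touch at the origin, and the gap between them is so narrow that a polynomial of degree $T$ must stay bounded up to a distance of about $\pi/\log T$ from that point.

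The approach has several precedents. With independent shocks the problem contains that of learning a binomial mixture. \citet{tian2017} and \citet{vinayak2019} obtain the Wasserstein rates $1/T$ and $(T\log n)^{-1/2}$ for that problem, and both rely on independent trials. The link between moment matching and the approximation of $|r|$ is due to \citet{lepski1999} and \citet{cailow2011}, and the first entry of \eqref{eq:intro} is a direct application of it. Under monotonicity, products of instrument contrasts identify joint compliance shares in factorial experiments \citep{blackwell2017,blackwellpashley2023}; see \citet{picchetti2026} for panel experiments. Our generating polynomial collects the same contrasts when defiers are present. The use of complex analysis to bound a linear program over generating polynomials comes from work on population recovery \citep{moitrasaks2013,polyanskiy2017}. In econometrics, \citet{chernozhukov2013} study how bounds on average effects shrink with $T$, and \citet{noack2021} uses the defier share as a sensitivity parameter. The logarithmic rate and its constants appear to be new.

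The paper makes three contributions, all within the model just described. First, it finds the exact asymptotic resolution of the panel. The distribution of $R_i$ is determined up to a Wasserstein distance of $\{1+o(1)\}(\log T)/T$, and the constant one cannot be improved. With bounded outcomes, $\theta^+$ and $\theta^-$ are determined to the same order when $A^+$ and $A^-$ are bounded away from zero. No lower bound on individual responsiveness is needed.

Second, the paper shows which restrictions support this resolution. Dropping serial independence costs a logarithm. Allowing in addition either feedback or a separate shock for each state returns the problem to the order $T^{-1/2}$.

Third, the paper adds sampling error. With a fair-coin instrument and $n\geq T^3$ individuals, a linear program attains the minimax rate $(T\log n)^{-1/2}+(\log T)/T$. The first term is the one already known to be unavoidable under independence.

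\section{Repeated Choices with Correlated Shocks}
\label{sec:model}

For each individual $i$ we observe $\{(Y_{it},D_{it},Z_{it})\}_{t=1}^T$, where $T\geq2$, $D_{it}\in\{0,1\}$ is treatment receipt and $Z_{it}\in\{0,1\}$ is the state or instrument. Write $\mathbf Z_i=(Z_{i1},\ldots,Z_{iT})$. The potential choices are $D_{it}(z)$ and the potential outcomes are $Y_{it}(d)\in[0,1]$. A \emph{population} is a joint distribution of all the latent variables.

\begin{assumption}[Exogenous states and no feedback]
\label{ass:design}
$D_{it}=D_{it}(Z_{it})$ and $Y_{it}=Y_{it}(D_{it})$. The path $\mathbf Z_i$ is independent of the collection of all potential choices and outcomes, and every path in $\{0,1\}^T$ has positive probability.
\end{assumption}

\begin{assumption}[One shock per period]
\label{ass:threshold}
There are time-invariant thresholds $p_i(0),p_i(1)\in[0,1]$ and shocks $U_{i1},\ldots,U_{iT}$ such that
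\[
        D_{it}(z)=\1\{U_{it}\leq p_i(z)\}.
\]
The joint distribution of thresholds, shocks and potential outcomes is unrestricted.
\end{assumption}

Assumption~\ref{ass:design} corresponds to the exclusion, strict exogeneity and path richness conditions of \citet{depaulatamer2026}. Assumption~\ref{ass:threshold} is the choice rule of their Section~6, applied in each period. There, treatment is chosen when $M_i(z)+\sigma_i(z)\varepsilon\geq0$, and $\varepsilon$ has a symmetric, strictly increasing distribution function $F$. Taking $U_{it}=F(-\varepsilon_{it})$ and $p_i(z)=F\{M_i(z)/\sigma_i(z)\}$ gives the form above, for both their location and their precision channel. The consequence we use is that
\[
        r_{it}\equiv D_{it}(1)-D_{it}(0)
\]
never takes both of the values $1$ and $-1$ for the same individual. Monotonicity across individuals is not imposed.

\begin{definition}[Realized responsiveness]
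Let $K_i=\sum_t r_{it}$ and $R_i=K_i/T$. Let $\bar\Delta_i$ be the average of $Y_{it}(1)-Y_{it}(0)$ over the periods with $r_{it}\neq0$, and zero if there are none. Writing $r^{\pm}=\max(\pm r,0)$, define
\[
        A^{\pm}=\E[R_i^{\pm}],
        \qquad
        \theta^{\pm}=\frac{\E[\bar\Delta_iR_i^{\pm}]}{A^{\pm}}
        \quad\text{when }A^\pm>0.
\]
\end{definition}

Averaged over periods, the first stage is $\E[R_i]$ and the reduced form is $\E[\bar\Delta_iR_i]$. When the former is nonzero, their ratio is
\[
        \frac{\E[\bar\Delta_iR_i]}{\E[R_i]}=\frac{A^+\theta^+-A^-\theta^-}{A^+-A^-}.
\]

\begin{remark}[Ex ante and realized responsiveness]
Suppose each $U_{it}$ is uniform given the individual's type. Then $R_i$ has conditional mean $r_i=p_i(1)-p_i(0)$ and never has the opposite sign. Hence $A^\pm=\E[r_i^\pm]$, as in \citet{depaulatamer2026}. The same holds for $\theta^\pm$ if potential outcomes are mean independent of the current shock given the type. The full distribution of $r_i$, by contrast, cannot be learned without restricting dependence: a shock that never changes makes any population look deterministic. This is why we work with the distribution of $R_i$.
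\end{remark}

Two populations are \emph{equivalent} if they generate the same distribution of the observed data. We measure what the panel leaves undetermined by the largest disagreement between equivalent populations.

\begin{definition}[Ambiguity]
For $f:[-1,1]\to\R$, let
\[
        \omega_T(f)=\sup\big|\E[f(R_i)]-\E'[f(R_i)]\big|,
        \qquad
        \omega^{\Delta}_T(f)=\sup\big|\E[\bar\Delta_if(R_i)]-\E'[\bar\Delta_if(R_i)]\big|,
\]
where the suprema run over equivalent pairs of populations satisfying Assumptions~\ref{ass:design} and~\ref{ass:threshold}. Let $w_T$ be $\omega_T(f)$ for $f(r)=r^-$, and let $\Omega_T$ be the supremum of $\omega_T(f)$ over $1$-Lipschitz $f$.
\end{definition}

Thus $w_T$ is the length of the widest identified interval for $A^-$. It is also that for $A^+$, since $A^+-A^-$ is identified. By Kantorovich duality, $\Omega_T$ is the largest Wasserstein-1 distance between the distributions of $R_i$ in two equivalent populations.

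\section{What the Panel Identifies}
\label{sec:identity}

Under Assumption~\ref{ass:design} the distribution of the data is known conditional on every state path. For identification we may therefore reweight the paths and take the $Z_{it}$ to be independent fair coins. Define the observable scores
\[
        \xi_{it}=(2Z_{it}-1)(2D_{it}-1),
        \qquad
        \eta_{it}=(2Z_{it}-1)(2Y_{it}-1),
        \qquad
        S_i=\sum_{t=1}^T\xi_{it}.
\]
Conditional on all potential choices and outcomes, the pairs $(\xi_{it},\eta_{it})$ are independent over time, because the states are. The score $\xi_{it}$ equals $r_{it}$ if $r_{it}\neq0$ and is a fair sign otherwise. The score $\eta_{it}$ has mean $r_{it}\{Y_{it}(1)-Y_{it}(0)\}$. Put
\[
        b_k(x)=(1+x)^k\quad\text{for }k\geq0,
        \qquad
        b_k(x)=(1-x)^{|k|}\quad\text{for }k<0.
\]
Assumption~\ref{ass:threshold} gives $\prod_t(1+xr_{it})=b_{K_i}(x)$. It follows that
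\begin{equation}
        \E\Big[\prod_{t}(1+x\xi_{it})\Big]=\E[b_{K_i}(x)],
        \qquad
        \E\Big[\sum_t\eta_{it}\prod_{s\neq t}(1+x\xi_{is})\Big]=\E[\bar\Delta_i\,b'_{K_i}(x)].
        \label{eq:generating}
\end{equation}
The left sides are observable. The directions in which they are uninformative form the space
\[
        \cN_T=\Big\{\nu\in\R^{\{-T,\ldots,T\}}:\ \sum_k\nu_kb_k(x)\equiv0\Big\},
\]
which we equip with the norm $\|\nu\|=\sum_k|\nu_k|$. Setting $x=0$ shows that every $\nu\in\cN_T$ sums to zero. The next result says that, in the worst case, the first identity in \eqref{eq:generating} exhausts the information in the panel about $R_i$.

\begin{proposition}[Ambiguity in a finite panel]
\label{prop:finite}
Suppose Assumptions~\ref{ass:design} and~\ref{ass:threshold} hold.
\begin{itemize}
\item[(a)] For every $f$,
\[
        \omega_T(f)=2\max\Big\{\sum_k\nu_kf(k/T):\ \nu\in\cN_T,\ \|\nu\|\leq1\Big\}.
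\]
This value is attained by populations in which $Y_{it}(d)=d$, the shocks are exchangeable and uniform given the thresholds, and $R_i=p_i(1)-p_i(0)$.
\item[(b)] If $f(0)=0$, then $\omega_T(f)\leq\omega^\Delta_T(f)\leq2\omega_T(f)$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:generating}, the distributions of $K_i$ in two equivalent populations differ by an element of $\cN_T$ of norm at most two. This gives one inequality in (a).

For the other, associate a \emph{canonical population} with any distribution of $K_i$. Draw $K_i$ and set $p_i(1)=(1+K_i/T)/2$ and $p_i(0)=(1-K_i/T)/2$. Select $|K_i|$ periods uniformly at random. Independently across periods, draw $U_{it}$ uniformly between the two thresholds in the selected periods, and uniformly on the rest of $[0,1]$ in the others. Set $Y_{it}(d)=d$. This population has the properties listed in (a).

In an unselected period, $D_{it}$ is a fair coin that does not depend on the state. Hence $(\xi_{i1},\ldots,\xi_{iT})$ is exchangeable and independent of $\mathbf Z_i$. Its distribution is determined by the moments $\E[\xi_{i1}\cdots\xi_{ij}]$, and hence by the polynomial $\E[b_{K_i}(x)]$. The scores and the states determine the data. Two canonical populations with the same polynomial are therefore equivalent. If $\nu\in\cN_T$ has norm one, then $2\nu^+$ and $2\nu^-$ are probability distributions with the same polynomial, which proves (a).

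In a canonical population $\bar\Delta_if(R_i)=f(R_i)$ when $f(0)=0$. This gives the first inequality in (b). For the second, take two equivalent populations. For $k\neq0$ let $\nu_k$ be the difference between their values of $\E[\bar\Delta_i\1\{K_i=k\}]$, and put $\nu_0=-\sum_{k\neq0}\nu_k$. Since $|\bar\Delta_i|\leq1$, we have $\|\nu\|\leq4$. The polynomial $\sum_k\nu_kb_k$ vanishes at zero, and its derivative vanishes identically by \eqref{eq:generating}. Thus $\nu\in\cN_T$, and (a) applies.
\end{proof}

By linear programming duality, $\omega_T(f)/2$ is also the smallest uniform error with which $f(k/T)$ can be approximated by a function of the form
\begin{equation}
        c_0+\sum_{j=1}^Tc_j\,\sgn(k)^j\binom{|k|}{j}.
        \label{eq:dual}
\end{equation}
The mean of \eqref{eq:dual} at $k=K_i$ can be read from the coefficients of \eqref{eq:generating}. The best approximation therefore gives an observable interval of length $\omega_T(f)$ that always contains $\E[f(R_i)]$.

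As an example, let $T=6$ and let the sign of $K_i$ be a fair coin. In one canonical population $|K_i|$ equals $2$ or $5$, with probabilities $20/21$ and $1/21$. In another it equals $0$ or $4$, with probabilities $16/21$ and $5/21$. The two are equivalent, although everyone responds in the first and most people never respond in the second. Their defier shares differ by $25/252$.

\begin{remark}[One-sided responsiveness]
The polynomials $b_0,\ldots,b_T$ are linearly independent. If monotonicity is assumed, \eqref{eq:generating} therefore point identifies the distribution of $R_i$ and the schedule $\E[\bar\Delta_i\mid R_i]$ at every $T$. All the ambiguity studied below comes from the possibility of responses in both directions.
\end{remark}

\section{The Resolution of a Panel}
\label{sec:main}

The main result evaluates the program in Proposition~\ref{prop:finite} as the panel grows. Let $e_d$ be the error of best uniform approximation of $|r|$ on $[-1,1]$ by polynomials of degree at most $d$. \citet{bernstein1914} showed that $d\,e_d$ converges to a positive constant $\beta$, and \citet{vargacarpenter1985} computed $\beta=0.280169\ldots$. We write $a_T\sim a'_T$ when $a_T/a'_T\to1$.

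\begin{proposition}[Resolution under arbitrary serial dependence]
\label{prop:main}
Suppose Assumptions~\ref{ass:design} and~\ref{ass:threshold} hold. As $T\to\infty$,
\[
        \Omega_T\sim\frac{\log T}{T}
        \qquad\text{and}\qquad
        w_T\sim\frac{\beta}{\pi}\,\frac{\log T}{T}.
\]
\end{proposition}

By Proposition~\ref{prop:finite}(a), the worst cases have stationary choice probabilities and no selection on outcome shocks. They satisfy every part of the panel assumption of \citet[Assumption~4]{depaulatamer2026} except serial independence. Nonstationarity and within-type selection thus add nothing further to $\Omega_T$ or $w_T$. Before turning to the proof, we record what the result implies for treatment effects.

\begin{corollary}[Treatment effects]
\label{cor:effects}
Suppose Assumptions~\ref{ass:design} and~\ref{ass:threshold} hold, with outcomes in $[0,1]$.
\begin{itemize}
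\item[(a)] The supremum of $\omega_T^\Delta(f)$ over $1$-Lipschitz $f$ with $f(0)=0$ lies between $\{1+o(1)\}(\log T)/T$ and $\{2+o(1)\}(\log T)/T$.
\item[(b)] If two equivalent populations both have $A^->0$, their values of $\theta^-$ differ by at most $3w_T/A^-$, where $A^-$ may be taken from either one. Some equivalent pair with $A^-\geq1/4$ has a difference of at least $2w_T/9$. The same statements hold for $\theta^+$ and $A^+$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) combines Propositions~\ref{prop:finite}(b) and~\ref{prop:main}. For (b), drop the superscript and write
\[
        A(\theta-\theta')=(A\theta-A'\theta')+\theta'(A'-A).
\]
The first term is at most $2w_T$ in absolute value and the second is at most $w_T$. For the lower bound, take the canonical pair attaining $w_T$. Give each weight $1/2$, and add weight $1/4$ on individuals with $R_i=1$ and weight $1/4$ on individuals with $R_i=-1$, all with outcomes equal to zero. The mixtures remain equivalent. A canonical value $a\in[0,1]$ of $A^\pm$ now gives $\theta^\pm=2a/(1+2a)$, whose derivative in $a$ is at least $2/9$.
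\end{proof}

\subsection{Setup}

Throughout this section,
\[
        L=\frac{\log T}{\pi}.
\]
For $g:\R\to\R$, let $\cE(g)$ be the infimum of $\sup_{\R}|g-h|$ over entire functions $h$ of exponential type at most one. We use three classical facts. The first two are in \citet{akhiezer1956}. The third is due to Bernstein; see \citet{lubinsky2007}.
\begin{itemize}
\item[(F1)] (\emph{Bernstein's inequality}) If $h$ has exponential type at most one and is bounded on $\R$, then $\sup_\R|h'|\leq\sup_\R|h|$.
\item[(F2)] (\emph{Favard--Akhiezer--Krein}) The supremum of $\cE(g)$ over bounded $1$-Lipschitz $g$ is $\pi/2$.
\item[(F3)] For $g(s)=|s|$, $\cE(g)=\beta$. Hence $\cE(g)=\beta/2$ for $g(s)=s^-=(|s|-s)/2$.
\end{itemize}
The proof shows that, at frequencies below one, the panel asymptotically determines the characteristic function of $K_i/L$, and that any smooth perturbation at higher frequencies can be hidden. Both halves use the geometry of the two tangent discs
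\[
        \cD=\{x\in\mathbb C:|1+x|\leq1\}\cup\{x\in\mathbb C:|1-x|\leq1\}.
\]
The next lemma specializes two standard tools, the Bernstein--Walsh inequality and Faber polynomials, to this set.

\begin{lemma}[Polynomials on two tangent discs]
\label{lem:discs}
\leavevmode
\begin{itemize}
\item[(a)] If a polynomial $P$ of degree at most $T$ satisfies $|P|\leq1$ on $\cD$, then $|P(x)|\leq9$ for $|x|\leq1/(L+1)$.
\item[(b)] Fix $\delta>0$. For all large $T$ there is a polynomial $H$ of degree $T$ such that $|H|\leq13T$ on $\cD$ and $|H(\ii u/L)|\geq\exp\{T^{\delta/(1+\delta)}\}$ for all real $u$ with $|u|\geq1+\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
The map $\zeta=1/x$ takes the exterior of $\cD$, including infinity, onto the strip $|\re\zeta|<1/2$. Therefore
\[
        \Psi(x)=\cot\frac{\pi}{2x}
\]
maps that exterior conformally onto the exterior of the unit disc. It has a simple pole at infinity, and $|\Psi|\to1$ at the boundary of $\cD$.

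For (a), the maximum principle applied to $P/\Psi^T$ gives $|P|\leq|\Psi|^T$ outside $\cD$. If $x\notin\cD$ and $|x|\leq1/(L+1)$, then $|\im\zeta|\geq L$. Since $|\cot(a+\ii b)|\leq\coth|b|$,
\[
        |P(x)|\leq\Big(\coth\frac{\pi L}{2}\Big)^T=\Big(\frac{T+1}{T-1}\Big)^T\leq9.
\]

For (b), the maximum principle applied to $\Psi(x)/(1\pm x)$ gives $|\Psi(x)|\leq1+\dist(x,\cD)$. Let $H$ be the polynomial part of the Laurent expansion of $\Psi^T$ at infinity. Let $\Gamma$ be the curve $\dist(\cdot,\cD)=1/T$. Its length is at most $6\pi$, and $|\Psi^T|\leq e$ on it. For $x$ outside $\Gamma$, Cauchy's formula gives
\[
        H(x)-\Psi(x)^T=\frac1{2\pi\ii}\oint_\Gamma\frac{\Psi(\lambda)^T}{\lambda-x}\,\dd\lambda.
\]
Thus $|H-\Psi^T|\leq9T$ wherever $\dist(x,\cD)\geq2/T$. On the curve $\dist(x,\cD)=2/T$ this gives $|H|\leq e^2+9T\leq13T$, and the maximum principle extends the bound to $\cD$. For large $T$, the points $\ii u/L$ with $|u|\geq1+\delta$ are at distance at least $2/T$ from $\cD$. There, using $\log\coth y\geq2e^{-2y}$,
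\[
        |\Psi(\ii u/L)|^T=\Big(\coth\frac{\pi L}{2|u|}\Big)^T\geq\exp\{2T^{1-1/|u|}\}\geq\exp\{2T^{\delta/(1+\delta)}\}.
\]
Subtracting $9T$ proves the claim for large $T$.
\end{proof}

\subsection{Low Frequencies: What the Panel Reveals}

\begin{lemma}[Upper bound]
\label{lem:upper}
Fix $\delta>0$ and let $\Lambda=(1+\delta)^3L$. There is a constant $C_\delta$ such that, for all large $T$,
\[
        \sum_k\nu_k\,g(k/\Lambda)\leq\cE(g)+\frac{C_\delta}{L}
\]
for every $\nu\in\cN_T$ with $\|\nu\|\leq1$ and every $1$-Lipschitz $g$ with $\cE(g)<2$.
\end{lemma}

\begin{proof}
Constants $C_\delta$ may change from line to line. Since $\nu\in\cN_T$, the polynomial
\[
        P(x)=\sum_{k\geq0}\nu_k(1+x)^k=-\sum_{k<0}\nu_k(1-x)^{|k|}
\]
is bounded by one on both discs of $\cD$. Lemma~\ref{lem:discs}(a) and Cauchy's estimate give $|P'|\leq C_\delta L$ on the disc $|x|\leq1/\{(1+\delta)(L+1)\}$. The two expressions for $P$ also give
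\[
        \varphi(u)\equiv\sum_k\nu_ke^{\ii uk/\Lambda}=P(e^{\ii u/\Lambda}-1)-P(1-e^{-\ii u/\Lambda}).
\]
For complex $u$ with $|u|\leq1+\delta$ and large $T$, both arguments of $P$ lie in that disc. They differ by $2\cos(u/\Lambda)-2=O(L^{-2})$. Hence $|\varphi(u)|\leq C_\delta/L$ for $|u|\leq1+\delta$. By Cauchy's estimate again, the moments $m_j=\sum_k\nu_k(k/\Lambda)^j$ satisfy
\begin{equation}
        m_0=0,
        \qquad
        \frac{|m_j|}{j!}\leq\frac{C_\delta}{L}(1+\delta)^{-j}.
        \label{eq:moments}
\end{equation}

Now take $h$ of exponential type at most one with $\sup_\R|g-h|\leq2$, and put $h_1(s)=\{h(s)-h(0)\}/s$. This is also entire of type at most one. For real $s$ with $|s|\geq1/2$ we have $|h_1(s)|\leq(|s|+4)/|s|\leq9$. So $h_1$ is bounded on $\R$, and (F1) gives $\sup|h_1|\leq9+\frac12\sup|h_1|$, that is, $\sup|h_1|\leq18$. Repeated use of (F1) then yields $|h^{(j)}(0)|=j|h_1^{(j-1)}(0)|\leq18j$ for $j\geq1$. Expanding $h$ in its Taylor series and using \eqref{eq:moments},
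\[
        \Big|\sum_k\nu_kh(k/\Lambda)\Big|=\Big|\sum_{j\geq1}h^{(j)}(0)\frac{m_j}{j!}\Big|\leq\frac{C_\delta}{L}.
\]
Replacing $h$ by $g$ changes the sum by at most $\sup_\R|g-h|$. Take the infimum over $h$.
\end{proof}

\subsection{High Frequencies: What Correlated Shocks Can Hide}

\begin{lemma}[Lower bound]
\label{lem:lower}
For every fixed $1$-Lipschitz function $g$,
\[
        \liminf_{T\to\infty}\ \max\Big\{\sum_k\nu_k\,g(k/L):\ \nu\in\cN_T,\ \|\nu\|\leq1\Big\}\geq\cE(g).
\]
\end{lemma}

\begin{proof}
We may assume $g(0)=0$.

\emph{Step 1: duality.} Let $\mathcal S$ be the space of real functions $\psi(s)=\int e^{-\ii us}\chi(u)\,\dd u$, where $\chi$ is smooth and compactly supported in $\R\setminus[-1,1]$. Let $a$ be the supremum of $\int g\psi$ over $\psi\in\mathcal S$ with $\int|\psi|\leq1$. We claim that $a\geq\cE(g)$. If $a$ is finite, the Hahn--Banach theorem gives a function $g_0$ with $|g_0|\leq a$ such that $g-g_0$ annihilates $\mathcal S$. The Fourier transform of the tempered distribution $g-g_0$ is then supported in $[-1,1]$. By the Paley--Wiener--Schwartz theorem, $g-g_0$ agrees almost everywhere with an entire function $h$ of type at most one. By continuity $|g-h|\leq a$ on $\R$, which proves the claim.

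It therefore suffices to fix $\psi\in\mathcal S$ with $\int|\psi|\leq1$ and to construct $\nu\in\cN_T$ with
\begin{equation}
        \|\nu\|\leq1+o(1),
        \qquad
        \sum_k\nu_kg(k/L)\to\int g\psi.
        \label{eq:goal}
\end{equation}
Choose $\delta>0$ such that $|u|\geq1+\delta$ on the support of $\chi$.

\emph{Step 2: a solution with infinitely many periods.} For $m\geq0$, define the Poisson mixtures
\[
        \mu^{\pm}_m=\int_0^\infty e^{-Ls}\frac{(Ls)^m}{m!}\,\psi(\pm s)\,\dd s,
\]
so that $\sum_m(|\mu_m^+|+|\mu_m^-|)\leq1$. Put
\[
        \Phi(x)=\int\frac{\chi(u)}{\ii u-Lx}\,\dd u.
\]
Fubini's theorem gives
\begin{align*}
        \sum_m\mu_m^+(1+x)^m&=\int_0^\infty e^{Lsx}\psi(s)\,\dd s=\Phi(x)
        &&\text{for }|1+x|<1,\\
        \sum_m\mu_m^-(1-x)^m&=\int_0^\infty e^{-Lsx}\psi(-s)\,\dd s=-\Phi(x)
        &&\text{for }|1-x|<1.
\end{align*}
If $\Phi$ were a polynomial of degree at most $T$, these coefficients would form an element of $\cN_T$.

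\emph{Step 3: reduction to $T$ periods.} Take $H$ from Lemma~\ref{lem:discs}(b) and define
\[
        P(x)=\int\frac{\chi(u)}{\ii u-Lx}\Big\{1-\frac{H(x)}{H(\ii u/L)}\Big\}\dd u.
\]
The term in braces vanishes at $x=\ii u/L$, so $P$ is a polynomial of degree less than $T$. Let $\|\cdot\|_\pm$ denote the sum of the absolute values of the Taylor coefficients in powers of $1\pm x$. These norms are submultiplicative. Cauchy's estimate gives $\|H\|_\pm\leq13T(T+1)$. For $|u|\geq1$ and $L\geq1$, a geometric series gives
\[
        \Big\|\frac1{\ii u-Lx}\Big\|_\pm=\frac{1}{L\{(1+u^2/L^2)^{1/2}-1\}}\leq3L.
\]
Consequently
\begin{equation}
        \|\Phi-P\|_\pm\leq39\,LT(T+1)\exp\{-T^{\delta/(1+\delta)}\}\int|\chi|=o(1/T).
        \label{eq:close}
\end{equation}
Expand $P(x)=\sum_m\alpha_m^+(1+x)^m=-\sum_m\alpha_m^-(1-x)^m$. Set $\nu_{\pm m}=\re\alpha_m^\pm$ for $1\leq m\leq T$ and $\nu_0=\re(\alpha_0^++\alpha_0^-)$. Then $\nu\in\cN_T$. By \eqref{eq:close}, $\sum_{m\geq0}|\alpha_m^\pm-\mu_m^\pm|=o(1/T)$, so $\|\nu\|\leq1+o(1)$.

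\emph{Step 4: the objective.} Since $|g(s)|\leq|s|$, replacing $\nu_{\pm m}$ by $\mu_m^\pm$ for $1\leq m\leq T$ changes $\sum_k\nu_kg(k/L)$ by $o(1)$. Adding the terms with $m>T$ changes it by at most
\[
        \frac1{LT}\sum_m m^2(|\mu_m^+|+|\mu_m^-|)\leq\frac1{T}\int(Ls^2+|s|)\,|\psi(s)|\,\dd s=o(1).
\]
Finally, if $N$ is Poisson with mean $Ls$, then $|\E[g(\pm N/L)]-g(\pm s)|\leq(s/L)^{1/2}$. The full sum therefore converges to $\int g\psi$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $f$ be $1$-Lipschitz on $[-1,1]$, and extend it to $\R$ by constants. The function $g(s)=(T/\Lambda)f(\Lambda s/T)$ is bounded and $1$-Lipschitz. Proposition~\ref{prop:finite}(a), Lemma~\ref{lem:upper} and (F2) give
\[
        \omega_T(f)\leq\frac{2\Lambda}{T}\Big(\frac\pi2+\frac{C_\delta}{L}\Big),
\]
uniformly in $f$. For $f(r)=r^-$, take instead $g(s)=s^-$, so that (F3) replaces $\pi/2$ by $\beta/2$. Letting $T\to\infty$ and then $\delta\to0$ gives $\Omega_T\leq\{\pi+o(1)\}L/T$ and $w_T\leq\{\beta+o(1)\}L/T$.

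Conversely, fix a $1$-Lipschitz $g$ with $\cE(g)<\infty$. The function $f_T(r)=(L/T)g(Tr/L)$ is $1$-Lipschitz. Proposition~\ref{prop:finite}(a) and Lemma~\ref{lem:lower} give $\omega_T(f_T)\geq\{2\cE(g)-o(1)\}L/T$. Taking the supremum over bounded $g$ and using (F2) gives the lower bound for $\Omega_T$. Taking $g(s)=s^-$, for which $f_T(r)=r^-$, and using (F3) gives the lower bound for $w_T$.
\end{proof}

\section{Which Panel Restrictions Matter}
\label{sec:restrictions}

We now compare Proposition~\ref{prop:main} with one stronger model and two weaker ones. In each case $w_T$ denotes the largest difference in $\E[R_i^-]$ between equivalent populations of that model, and $\Omega_T$ is adapted in the same way.

The benchmark with independent shocks follows from a known duality \citep{lepski1999,cailow2011}. Among pairs of distributions on $[-1,1]$ that share their first $d\geq1$ moments, the largest difference in the mean of $|r|$ is $2e_d$. The largest difference in the mean of $r^-$ is therefore $e_d$.

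\begin{proposition}[Independent shocks]
\label{prop:iid}
Suppose Assumptions~\ref{ass:design} and~\ref{ass:threshold} hold and the shocks are independent and uniform given the thresholds. Then $w_T=e_T\sim\beta/T$, and $\Omega_T$ has exact order $1/T$.
\end{proposition}

\begin{proof}
Here $A^-=\E[r_i^-]$ and $\E[b_{K_i}(x)]=\E[(1+xr_i)^T]$, so the first $T$ moments of $r_i$ are identified. Call a population \emph{centered} if $p_i(1)=1-p_i(0)=(1+r_i)/2$ and $Y_{it}(d)=d$. In a centered population the scores are independent signs with mean $r_i$, given $r_i$ and the states. The distribution of the data then depends only on those $T$ moments. The duality above gives $w_T=e_T$.

If $f$ is $1$-Lipschitz, so is $r\mapsto\E[f(R_i)\mid r_i=r]$, by the monotone coupling of binomial variables. Jackson's theorem approximates this function within $O(1/T)$ by a polynomial of degree $T$, uniformly in $f$. Hence $e_T\leq\Omega_T=O(1/T)$.
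\end{proof}

The first weaker model allows \emph{separate shocks} for the two states. It keeps Assumption~\ref{ass:design} and drops Assumption~\ref{ass:threshold}. An individual may then comply in one period and defy in another, and $R_i$ is her net responsiveness.

The second allows \emph{feedback}. It keeps Assumption~\ref{ass:threshold}, but lets the shock and the potential outcomes of period $t$ depend on earlier states and choices. The state $Z_{it}$ is a fair coin, independent of the thresholds, the past, and the current shock and potential outcomes taken together. Each $r_{it}$ is evaluated along the realized history.

\begin{proposition}[Separate shocks or feedback]
\label{prop:weak}
Let $B_T$ be the sum of $T$ independent fair signs. In each of these two models,
\[
        w_T=\frac{\E|B_T|}{2T}\sim\frac1{\sqrt{2\pi T}}.
\]
\end{proposition}

\begin{proof}
In both models $\E[K_i]=\E[S_i]$ is identified, and $2T\,\E[R_i^-]=\E|K_i|-\E[K_i]$. The upper bound therefore follows from
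\begin{equation}
        0\leq\E|S_i|-\E|K_i|\leq\E|B_T|.
        \label{eq:sandwich}
\end{equation}
With separate shocks, $S_i-K_i$ is a sum of at most $T$ independent fair signs, given the potential choices. Jensen's inequality and the triangle inequality give \eqref{eq:sandwich}.

With feedback, the variables $(2Z_{it}-1)\{2D_{it}(0)-1\}$ are independent fair signs given the thresholds. Call their sum $B_T$. They equal $\xi_{it}$ whenever $r_{it}=0$. Condition on thresholds with $p_i(1)\geq p_i(0)$. Then $S_i\geq B_T$, and $S_i$ has the same conditional mean as $|K_i|$. Since $0\leq|S_i|-S_i\leq2B_T^-$ and $2\E[B_T^-]=\E|B_T|$, \eqref{eq:sandwich} holds conditionally. The other thresholds are symmetric.

For the lower bound set $Y_{it}(d)=d$. In a baseline population nobody responds and choices are independent fair coins. Then $\E[R_i^-]=0$, and the scores are uniform on $\{-1,1\}^T$ and independent of the states. With separate shocks, the same data arise when the $r_{it}$ are independent fair signs, and then $\E[R_i^-]=\E|B_T|/(2T)$.

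With feedback we use Doob's $h$-transform. Let
\[
        h_t(s)=\Pr(s+B_{T-t}>0)+\tfrac12\Pr(s+B_{T-t}=0).
\]
This function is nondecreasing in $s$, with $h_0(0)=1/2$ and $2h_{t-1}(s)=h_t(s+1)+h_t(s-1)$. Give half of the population the thresholds $p_i(0)=1/3$ and $p_i(1)=2/3$. When the earlier scores sum to $s$, let $U_{it}$ fall between the thresholds with probability
\[
        \frac{h_t(s+1)-h_t(s-1)}{2h_{t-1}(s)}\in[0,1],
\]
and otherwise above or below both with equal probability. Whatever the states, $\xi_{it}=\pm1$ with probability $h_t(s\pm1)/\{2h_{t-1}(s)\}$. The scores thus have density $2h_T(S_i)$ relative to the uniform distribution, and $\E[K_i]=\E[2B_Th_T(B_T)]=\E|B_T|$ in this half. Let the other half be the mirror image, with density $2h_T(-S_i)=2-2h_T(S_i)$. The mixture is equivalent to the baseline and has $\E[R_i^-]=\E|B_T|/(2T)$.
\end{proof}

In a cross section, it does not matter for identification whether the two states share a shock, as \citet[Section~6]{depaulatamer2026} observe. Propositions~\ref{prop:main} and~\ref{prop:weak} show that in a panel with correlated shocks it separates the order $(\log T)/T$ from the order $T^{-1/2}$. Table~\ref{tab:short} reports exact values for short panels, where the asymptotic formula of Proposition~\ref{prop:main} is not yet accurate and Proposition~\ref{prop:finite} should be used directly.\footnote{In the middle row, the lower bounds come from comparing $K_i=0$ with $K_i=\pm1$ for $T=2,4$, and from the example in Section~\ref{sec:identity} for $T=6$. The upper bounds come from approximating $|k|$ by \eqref{eq:dual} with even terms only. The coefficients $(c_0,c_2,c_4)=(1/2,1,-5/2)$ give error $1/2$ for $T\leq4$, and $(c_0,c_2,c_4,c_6)=(25,34,-36,257)/42$ give error $25/42$ for $T=6$. The first row uses the values of $e_T$ in \citet{vargacarpenter1985}.}

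\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $T=2$ & $T=4$ & $T=6$ & $T\to\infty$\\
\midrule
Independent shocks & 0.125 & 0.068 & 0.046 & $\beta/T$\\
Arbitrary serial dependence & 0.250 & 0.125 & 0.099 & $\beta\log T/(\pi T)$\\
Separate shocks or feedback & 0.250 & 0.188 & 0.156 & $(2\pi T)^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Length $w_T$ of the widest identified interval for $\E[R_i^-]$, rounded to three decimals.}
\label{tab:short}
\end{table}

\section{Sampling Uncertainty}
\label{sec:sampling}

The results so far take the distribution of the data as known. Suppose now that the states are independent fair coins and that $n$ individuals are sampled independently. Given $K_i=k$, the total score $S_i$ is $k$ plus a sum of $T-|k|$ fair signs, whatever the dependence among the shocks. A distribution $F$ of $K_i$ therefore determines the distribution $q_F$ of $S_i$, and does so linearly. Let $\hat q$ be the empirical distribution of $S_i$ and choose
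\begin{equation}
        \hat F\in\arg\min_F\ \|q_F-\hat q\|_1,
        \label{eq:estimator}
\end{equation}
where $F$ ranges over probability distributions on $\{-T,\ldots,T\}$. This is a linear program with no tuning parameter. Rescaling $\hat F$ by $1/T$ estimates the distribution of $R_i$, and hence $A^-$.

\begin{proposition}[Minimax rate]
\label{prop:minimax}
Suppose Assumptions~\ref{ass:design} and~\ref{ass:threshold} hold, the states are independent fair coins, and $n\geq T^3$. Consider the minimax expected Wasserstein error for the distribution of $R_i$ and the minimax expected absolute error for $A^-$. Both are bounded above and below by universal positive multiples of
\[
        \frac1{\sqrt{T\log n}}+\frac{\log T}{T}.
\]
The estimator \eqref{eq:estimator} attains this rate for both.
\end{proposition}

The upper bound needs a version of Lemma~\ref{lem:upper} for vectors that only approximately belong to $\cN_T$. It is proved in Appendix~\ref{app:stability}. From here on, $c$ and $C$ denote universal positive constants.

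\begin{lemma}[Stability]
\label{lem:stability}
Let $\nu\in\R^{\{-T,\ldots,T\}}$ sum to zero and satisfy $\|\nu\|\leq1$ and
\[
        \Big|\sum_k\nu_kb_k(x)\Big|\leq\epsilon\max(|1+x|,|1-x|)^T
        \qquad\text{for all }x\in\mathbb C.
\]
Let $1/(4T)\leq y\leq1$ and $\Lambda=1/y+\log T$. Then every $1$-Lipschitz $g$ satisfies
\[
        \Big|\sum_k\nu_kg(k)\Big|\leq C\Lambda+C\epsilon\,e^{Ty^2/2}\,T^{3/2}\Lambda^{-1/2}\log T.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Since $r^-$ is $1$-Lipschitz, it suffices to prove the upper bound for the distribution and the lower bound for $A^-$.

Let $F$ be the true distribution of $K_i$ and put $\epsilon=\|q_{\hat F}-q_F\|_1\leq2\|\hat q-q_F\|_1$. The score $S_i$ takes $T+1$ values, so $\E[\epsilon]\leq2\{(T+1)/n\}^{1/2}$. By \eqref{eq:generating},
\[
        \sum_k(\hat F_k-F_k)b_k(x)=\sum_s\{q_{\hat F}(s)-q_F(s)\}(1+x)^{(T+s)/2}(1-x)^{(T-s)/2}.
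\]
Lemma~\ref{lem:stability} therefore applies to $\nu=(\hat F-F)/2$. Take $y^2=\min\{1,(\log n)/(10T)\}$, which is admissible and gives $e^{Ty^2/2}\leq n^{1/20}$. The expected Wasserstein distance between $\hat F$ and $F$ is then at most
\[
        C\Lambda+CT^2n^{-9/20}\Lambda^{-1/2}\log T.
\]
Because $\Lambda\geq(T/\log n)^{1/2}$ and $T\leq n^{1/3}$, the ratio of the second term to the first is at most $Cn^{5/12-9/20}(\log n)^{7/4}$, which is bounded. Dividing by $T$ and using $\Lambda\leq1+(10T/\log n)^{1/2}+\log T$ gives the upper bound.

For the lower bound, no estimator of $A^-$ has worst-case error below $w_T/2$. By Proposition~\ref{prop:main}, and since $w_T\geq e_T>0$, this is at least $c(\log T)/T$ for all $T\geq2$.

The remaining term comes from the moment-matching argument of \citet{cailow2011} and \citet{vinayak2019}. Put $d=\lceil2\log n\rceil$ and $a^2=d/(e^3T)$. If $a>1$, then $\log n\geq T$ and $(T\log n)^{-1/2}\leq1/T$, so there is nothing more to prove. Otherwise, take two distributions of $r_i$ on $[-a,a]$ that share their first $d$ moments and whose values of $\E[r_i^-]$ differ by $a\,e_d\geq c(T\log n)^{-1/2}$. Consider the centered populations with independent shocks from the proof of Proposition~\ref{prop:iid}. Relative to the uniform distribution, their scores have density $\E[\prod_t(1+r_i\xi_t)]$ at $\xi\in\{-1,1\}^T$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most
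\[
        4\sum_{j>d}\binom Tj a^{2j}\leq4\sum_{j>d}\Big(\frac{eTa^2}{j}\Big)^j\leq4\sum_{j>d}e^{-2j}\leq e^{-2d}.
\]
The total variation distance between the two samples is thus at most $ne^{-d}\leq1/n$. Le Cam's two-point inequality completes the proof.
\end{proof}

The populations in the last step have independent shocks. Hence, when $n\geq T^3$ and $\log n\leq T/(\log T)^2$, a researcher who correctly assumes independence cannot improve the order of the error. The proposition also qualifies the identification results. Reaching the resolution $(\log T)/T$ in a long panel requires $\log n$ to be at least of order $T/(\log T)^2$. With smaller samples, sampling error dominates.

\section{Conclusion}

This paper measures how much serial independence contributes to the identification of IV weights from repeated choices. Suppose the instrument is strictly exogenous and can follow every path, there is no feedback, and a single shock drives each period's choice. Then arbitrary serial dependence multiplies the worst-case ambiguity about the share of defiers by a factor asymptotic to $(\log T)/\pi$. The whole distribution of realized responsiveness is determined up to $\{1+o(1)\}(\log T)/T$. Feedback and state-specific shocks are much more costly, since either one raises the ambiguity to order $T^{-1/2}$.

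Two questions remain open. For the quantities that involve outcomes, we have found the exact order but not the exact constant. In addition, the lower bound under feedback lets shocks depend on the whole history of states and choices. Feedback with a short memory may permit a finer resolution.

\appendix

\section{Proof of the Stability Lemma}
\label{app:stability}

Write $P_+=\sum_{k\geq0}\nu_kb_k$, $P_-=\sum_{k<0}\nu_kb_k$ and $Q=P_++P_-$. Then $|P_+|\leq1$ on the left disc of $\cD$ and $|P_-|\leq1$ on the right disc. In Lemma~\ref{lem:upper}, $Q$ was zero, so $P_+$ and $-P_-$ were a single function. Here we first correct them so that they agree near the origin.

\emph{Step 1: joining the two halves.} Consider the rectangle $|\re x|\leq1/T$, $|\im x|\leq y$. On it, $|1\pm x|^2\leq(1+1/T)^2(1+y^2)$, so $|Q|\leq\epsilon\,e^{1+Ty^2/2}$. Let $\gamma_+$ and $\gamma_-$ be the right and left halves of its positively oriented boundary, and define
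\[
        Q_\pm(x)=\frac1{2\pi\ii}\int_{\gamma_\pm}\frac{Q(\lambda)}{\lambda-x}\,\dd\lambda.
\]
Inside the rectangle, $Q_++Q_-=Q$. The formulas
\[
        \tilde P=P_+-Q_+\ \text{ for }\re x<1/T,
        \qquad
        \tilde P=Q_--P_-\ \text{ for }\re x>-1/T
\]
therefore define one analytic function on the disc $|x|<y$.

Suppose $|x|\leq y/2$ and $\re x\leq0$. The vertical side of $\gamma_+$ contributes at most $C\log T$ to $\int_{\gamma_+}|\dd\lambda|/|\lambda-x|$. The horizontal pieces contribute at most $4/(Ty)\leq16$. Hence
\[
        |Q_+(x)|\leq\epsilon'\equiv C\epsilon\,e^{Ty^2/2}\log T.
\]
The same bound holds for $Q_-$ when $|x|\leq y/2$ and $\re x\geq0$. It follows that $|\tilde P|\leq(1+\epsilon')2^T$ on the disc $|x|\leq y/2$, and that $|\tilde P|\leq1+\epsilon'$ on its intersection with $\cD$.

\emph{Step 2: the gap between the discs.} Put $1/x=a+\ii b$ and consider either of the half-strips $|a|\leq1/2$, $|b|\geq2/y$. The function $\ell=\log\{|\tilde P|/(1+\epsilon')\}$ is subharmonic and at most $T$ there. It is at most zero on the sides $|a|=1/2$, which correspond to the boundary of $\cD$. The function $2Te^{2/y-|b|}\cos a$ is harmonic and nonnegative, and it is at least $T$ on the end $|b|=2/y$. By the Phragm\'en--Lindel\"of principle it dominates $\ell$. Thus $\ell\leq2$ when $|b|\geq2/y+\log T$. Since $3\Lambda\geq2/y+\log T+1$, we obtain
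\begin{equation}
        |\tilde P(x)|\leq e^2(1+\epsilon')
        \qquad\text{for }|x|\leq\frac1{3\Lambda}.
        \label{eq:local}
\end{equation}

\emph{Step 3: the characteristic function.} Let $\hat\nu(v)=\sum_k\nu_ke^{\ii kv}=P_+(e^{\ii v}-1)+P_-(1-e^{-\ii v})$, and define
\[
        \varphi(v)=\tilde P(e^{\ii v}-1)-\tilde P(1-e^{-\ii v}).
\]
By \eqref{eq:local}, $\varphi$ is analytic and bounded by $C(1+\epsilon')$ for complex $|v|\leq1/(6\Lambda)$. For real $v$, the point $e^{\ii v}-1$ has nonpositive real part and $1-e^{-\ii v}$ has nonnegative real part. Step~1 and Cauchy's estimate therefore give, for real $|v|\leq1/(12\Lambda)$,
\begin{equation}
        |\hat\nu(v)-\varphi(v)|\leq2\epsilon',
        \qquad
        |\varphi^{(j)}(v)|\leq C(1+\epsilon')\Lambda^j,\quad j=0,\ldots,3.
        \label{eq:split}
\end{equation}

\emph{Step 4: smoothing.} Since $\nu$ sums to zero, we may assume $g(0)=0$. Changing $g$ outside $[-T,T]$, we may also assume that it vanishes outside $[-2T,2T]$. Then $|g(s)|\leq|s|$ and $\|g\|_{L^2}\leq CT^{3/2}$. Fix a real, even Schwartz function $\kappa$ with integral one whose Fourier transform $\hat\kappa$ is supported in $[-1/12,1/12]$, and let $\kappa_\Lambda(s)=\kappa(s/\Lambda)/\Lambda$. Because $|g-g*\kappa_\Lambda|\leq C\Lambda$,
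\[
        \Big|\sum_k\nu_kg(k)\Big|\leq C\Lambda+\Big|\int g(s)\,(\nu*\kappa_\Lambda)(s)\,\dd s\Big|.
\]
Write $\nu*\kappa_\Lambda=u_1+u_2$, where $u_1$ and $u_2$ have Fourier transforms $\varphi(v)\hat\kappa(\Lambda v)$ and $\{\hat\nu(v)-\varphi(v)\}\hat\kappa(\Lambda v)$. By \eqref{eq:split} and three integrations by parts,
\[
        |u_1(s)|\leq C(1+\epsilon')\Lambda^{-1}(1+|s|/\Lambda)^{-3},
        \qquad\text{so}\qquad
        \int|gu_1|\leq C(1+\epsilon')\Lambda.
\]
By \eqref{eq:split} and Plancherel's theorem, $\|u_2\|_{L^2}\leq C\epsilon'\Lambda^{-1/2}$, so $\int|gu_2|\leq C\epsilon'T^{3/2}\Lambda^{-1/2}$. Finally, $\Lambda\leq5T$ implies $\epsilon'\Lambda\leq C\epsilon'T^{3/2}\Lambda^{-1/2}$. Adding these bounds proves Lemma~\ref{lem:stability}. \qed

\end{document}
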